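# The Best Minimax Exponent over All Cameras for Counterfactuals with Hidden Smooth Scenes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a video-conditioned counterfactual query, the video both measures a hidden scene and specifies the episode of interest. We show that these roles conflict, and we determine the best compromise over all ways of turning a scene into a video. The scene lies on a $d$-dimensional torus, the action and outcome are binary, the model is $\alpha$-Hölder with overlap, and the camera is an arbitrary known Markov kernel. For $L^q$ error averaged over videos, $1\le q\le2$, the best minimax exponent of any fixed camera is $\min\{r,1/2\}$, where $r>0$ solves

$$qr^2+\bigl(1+(2q+4)\alpha/d\bigr)r=4\alpha/d .$$

Hence no camera permits root-$n$ minimax root mean squared error, at any finite smoothness. For mean absolute error, a suitable camera permits root-$n$ when $\alpha>3d/4$, and none does when $\alpha<3d/4$.

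## 1 Introduction

An agent that learns from recorded experience needs to know which of its actions mattered. *Video Causal Understanding with Scene-conditioned Counterfactuals* (henceforth VCU) asks for the mean outcome under another action, given the realized video, action and outcome. Its Proposition A.3 states that a one-step estimator converges at rate $n^{-1/2}$. That analysis treats the scene behind each video as data, whereas the proposed system must infer it from the frames. How much of the guarantee could better video, or a better representation of it, recover?

Suppose that a robot nudges a cup and the cup falls. Whether it would have fallen anyway depends on its exact position. Coarse footage gives the robot many episodes that look like this one, but hides the differences in position that matter. Sharp footage reveals those differences, but then few past episodes look alike.

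Existing minimax theory covers each difficulty separately, as deconvolution and as nonparametric regression. It does not exclude a cleverly designed camera that escapes both. Such a camera might be nonlinear, vary its resolution at random, or retain fine detail while discarding coarse detail.

We show that one number per spatial scale, a median eigenvalue, constrains every camera. If it is large, the query has too many degrees of freedom. If it is small, the dependence between the two potential outcomes can be hidden. Our contributions are:

1. A lower bound for every camera and every estimator that sees only videos, actions and outcomes, under the smooth model of Section 3.
2. A camera and an estimator that match it for all $\alpha>0$, $d\ge1$ and $1\le q\le2$, with a logarithmic gap only when $r=1/2$.
3. The exact rate when the camera may be redesigned for each sample size, for $q=2$ and $\alpha>d/2$.

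## 2 Related Works

**Counterfactuals with observed covariates.** Our target is the complement of a conditional probability of necessity (Tian & Pearl, 2000). Its identification through conditionally independent potential outcomes is taken from VCU. For conditional treatment effects with observed confounders, Kennedy et al. (2024) give pointwise minimax rates, and Liu & Neykov (2026) give global ones. Here the confounder is never observed.

**Proxies: identification and estimation.** Kuroki & Pearl (2014) and Miao et al. (2018) identify effects from proxies, and Sverdrup & Cui (2023) estimate conditional effects with them. Liu & Ghassami (2026) condition on the noisy measurement itself. They identify the resulting effect for a discrete confounder under a known invertible mechanism. These works take the measurement mechanism as given. We know of no earlier result that optimizes the minimax rate over all mechanisms.

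**Nonlinear functionals.** The closest rate result is Butucea (2007). For a univariate density of Sobolev smoothness $\alpha$ and additive noise of order $\beta$, she obtains the rate $n^{-4\alpha/(4\alpha+4\beta+1)}$ for the integral of its square when $\alpha\le\beta+1/4$. The multivariate form of this exponent is one side of our balance. Our estimator expands around a pilot and truncates multilinear terms, following Birgé & Massart (1995), Kerkyacharian & Picard (1996) and Robins et al. (2008).

**Inference through channels.** We borrow from Acharya et al. (2020) the idea of perturbing within the least informative half of a channel's eigenspace. Barnes et al. (2020) apply the van Trees inequality to quantized samples. Butucea et al. (2023) optimize over private channels for quadratic functionals. In those problems the target is fixed and the channel is constrained. Our channel is unconstrained, and the obstruction arises because it also determines the target.

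## 3 Problem Formulation

**Problem setup.** The scene $S$ lies in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and has density $p$. A *camera* is any Markov kernel $K$ from $\mathbb T^d$ to a standard Borel space of videos. The action $A$ and the potential outcomes $Y(0),Y(1)$ are binary, and $Y=Y(A)$. We know $K$ and observe $n$ independent copies of $(V,A,Y)$.

**Event-level objective.** We consider the retrospective query of VCU and its forward-looking counterpart:

$$\psi(v)=\mathbb E[Y(0)\mid Y=1,A=1,V=v],\qquad \psi^{\rm fw}(v)=\mathbb E[Y(0)\mid V=v].$$

**Assumptions.** The first assumption specializes the causal model of VCU to a single action.

**Assumption 3.1** (Causal structure). *Given $S=s$, the variables $V\sim K(\cdot\mid s)$, $A\sim\mathrm{Bern}(\pi(s))$, $Y(0)\sim\mathrm{Bern}(\mu_0(s))$ and $Y(1)\sim\mathrm{Bern}(\mu_1(s))$ are independent.*

**Assumption 3.2** (Overlap and smoothness). *We have $1/2\le p\le2$ and $1/4\le\pi,\mu_0,\mu_1\le3/4$. All four functions have Hölder norm $\|\cdot\|_\alpha\le L$, where $\alpha>0$ and $L\ge2$ are fixed.*

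With $V$ the video of a fresh episode, the minimax risk is

$$R_{n,q}(K)=\inf_{\hat\psi}\ \sup_{p,\pi,\mu_0,\mu_1}\bigl(\mathbb E|\hat\psi(V)-\psi(V)|^q\bigr)^{1/q}.$$

The infimum includes randomized estimators. It therefore covers methods that first reconstruct the scene or sample it from a learned posterior.

Let $Q$ be the law of $V$, and let $Tu(v)=\mathbb E[u(S)\mid V=v]$, both computed for *uniform* $S$. Put

$$f=p\pi\mu_1,\qquad g=p(1-\pi)\mu_0,\qquad h=p(1-\pi).$$

Bayes' rule gives

$$\psi=\frac{T(fg/h)}{Tf},\qquad \psi^{\rm fw}=\frac{T(pg/h)}{Tp}. \tag{1}$$

The law of $V$ has density $Tp\in[1/2,2]$ with respect to $Q$, so we may measure errors in $L^q(Q)$.

## 4 Methodology

Section 4.1 gives the optimal exponent of a fixed camera. Section 4.2 lets the camera depend on $n$. Both theorems assume 3.1 and 3.2, and both also hold with $\psi^{\rm fw}$ in place of $\psi$. Proofs are in the Appendix.

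### 4.1 The Best Fixed Camera

**Theorem 4.1.** *Let $1\le q\le2$ and $\kappa=\alpha/d$, and let $r$ be the positive root of*

$$qr^2+\bigl(1+(2q+4)\kappa\bigr)r=4\kappa .$$

*(a) There is $c=c(\alpha,d,q)>0$ such that, for every camera $K$ and every $n$, we have $R_{n,q}(K)\ge cn^{-1/2}$ and*

$$R_{m,q}(K)\ge c\,m^{-r}\quad\text{for at least one } m\in\bigl\{n,\ \lceil n^{1+r/(4\kappa)}\rceil\bigr\}.$$

*(b) There is a camera $K^\star$, depending only on $(\alpha,d,q)$, such that $R_{n,q}(K^\star)\le Cn^{-\min\{r,1/2\}}$ for all $n\ge2$ if $r\ne1/2$. If $r=1/2$, the bound is $Cn^{-1/2}(\log n)^{1/q}$. Here $C=C(\alpha,d,q,L)$.*

*Consequently,*

$$\max_K\ \liminf_{n\to\infty}\frac{\log(1/R_{n,q}(K))}{\log n}=\min\{r,1/2\}.$$

Evaluating the quadratic at $1/2$ shows that $r>1/2$ exactly when $4(2-q)\kappa>q+2$. For $q=1$ this means $\alpha>3d/4$. For $q=2$ we always have $r<1/2$.

**Where the quadratic comes from.** Set $\beta=\frac q2(\alpha+dr/2)$. The equation for $r$ gives

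$$r=\frac{4\alpha}{4\alpha+4\beta+d}=\frac{\alpha+2\beta/q}{2\alpha+2\beta+d}. \tag{2}$$

Think of a camera that retains a fraction $N^{-2\beta}$ of the signal energy at frequency $N$. The first ratio is the exponent for recovering hidden dependence, and it falls as $\beta$ grows. The second is the exponent for learning how the query varies with the video, and it rises as $\beta$ grows.

**An optimal camera.** Let $\Phi_D\ge0$ be the product Fejér kernel, with Fourier coefficients $\prod_i(1-|\xi_i|/D)_+$. The camera $K^\star$ works as follows.

1. Draw a resolution $D\in\{1,2,4,\dots\}$ with probability $a_D\propto D^{-2\beta}$.
2. Draw $X$ from the grid of spacing $1/(2D)$, giving the point $x$ probability $(2D)^{-d}\Phi_D(x-S)$.
3. Report $V=(D,X)$.

Most of its videos are blurred, and a few are very sharp. Every video has positive probability, as VCU requires.

### 4.2 Tuning the Camera to the Sample Size

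**Theorem 4.2.** *For every $\alpha>0$, every camera $K$ and every $n$,*

$$R_{n,2}(K)\ge c(\alpha,d)\,n^{-(4\alpha+d)/(8\alpha+4d)}.$$

*If $\alpha>d/2$, then for each $n$ a camera with finitely many videos attains this bound up to a factor $C(\alpha,d,L)$.*

The range $\alpha>d/2$ is where Hölder regression on observed scenes achieves the $o(n^{-1/4})$ nuisance rates assumed by VCU. The exponent in Theorem 4.2 is strictly larger than the root $r$ for $q=2$. Thus the two sample sizes in Theorem 4.1(a) cannot in general be reduced to one.

## 5 Examples

**Baseline cameras.** Appendix A.1 gives the following lower bounds.

- The exact camera $V=S$ has risk at least of order $n^{-\alpha/(2\alpha+d)}$, the classical regression rate.
- Gaussian noise of fixed positive variance, added modulo one, has risk at least of order $(\log n)^{-\alpha}$.
- A fixed camera with finitely many videos has risk bounded away from zero.

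Table 1: Minimax exponents for $d=3$, the scene dimension in VCU's simulations. Larger is faster. The entries are computed from the formulas above.

| $\alpha$ | Exact camera | Best fixed, $q=2$ | Tuned to $n$, $q=2$ | Best fixed, $q=1$ |
|---|---|---|---|---|
| 1 | 0.200 | 0.311 | at most 0.350 | 0.393 |
| 2 | 0.286 | 0.376 | 0.393 | 0.486 |
| 3 | 0.333 | $(\sqrt{113}-9)/4\approx0.408$ | 0.417 | 0.500 |

## 6 Conclusion

With hidden Hölder scenes, no choice of camera, representation or estimator gives a uniform root-$n$ guarantee in root mean squared error over videos. The best fixed-camera exponent is the root of an explicit quadratic, and a camera with random resolution attains it. For mean absolute error, the metric of VCU's experiments, the threshold for root-$n$ estimation is $\alpha=3d/4$.

## 7 Discussion

Changing the camera changes the query. The theorems identify the most learnable member of this family of problems, and they do not say that blurred video predicts individual outcomes better. The lower bounds concern worst-case error averaged over videos, so they allow faster estimation at a particular video or in a parametric submodel.

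The upper bounds use knowledge of the camera and the smoothness. We do not determine whether the logarithm at $r=1/2$ is necessary, or the tuned rate for $\alpha\le d/2$.

## References

- Acharya, Canonne & Tyagi (2020). Inference under information constraints I. *IEEE Trans. Inf. Theory*.
- Anderson (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*.
- Barnes, Han & Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.
- Birgé & Massart (1995). Estimation of integral functionals of a density. *Ann. Statist.*
- Butucea (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.*
- Butucea, Rohde & Steinberger (2023). Interactive versus noninteractive locally differentially private estimation. *Ann. Statist.*
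- Gill & Levit (1995). Applications of the van Trees inequality. *Bernoulli*.
- Kennedy, Balakrishnan, Robins & Wasserman (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.*
- Kerkyacharian & Picard (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.*
- Kuroki & Pearl (2014). Measurement bias and effect restoration in causal inference. *Biometrika*.
- C. Liu & Ghassami (2026). Treatment policy design in the presence of measurement error. arXiv:2611.28372.
- S. Liu & Neykov (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.
- Miao, Geng & Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*.
- Robins, Li, Tchetgen & van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.
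- Šidák (1967). Rectangular confidence regions for the means of multivariate normal distributions. *JASA*.
- Sverdrup & Cui (2023). Proximal causal learning of conditional average treatment effects. arXiv:2301.10913.
- Tian & Pearl (2000). Probabilities of causation: bounds and identification. *Ann. Math. Artif. Intell.*
- VCU. Video causal understanding with scene-conditioned counterfactuals. Manuscript.

## A Technical Appendix

We first prove the lower bounds, then construct an estimator, and finally analyze the two optimal cameras. Implicit constants may depend on $\alpha,d,q$ and, in the upper bounds, on $L$.

### A.1 Lower Bounds for Every Camera

Fix $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$ and $\int\varphi^2=1$. For an integer $N\ge1$, put $J=N^d$. Let $\varphi_1,\dots,\varphi_J$ be the translates of $N^{d/2}\varphi(N\,\cdot)$ to the cells of side $1/N$. They are orthonormal. Define

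$$u_\theta=\rho\sum_i\theta_i\varphi_i,\qquad \theta\in[-1,1]^J,\qquad 0<\rho\le\rho_N:=c_0N^{-\alpha-d/2}.$$

Disjointness of the supports gives $\|u_\theta\|_\alpha\lesssim c_0$. Choose $c_0$ so small that $\|u_\theta\|_\infty\le N^{-\alpha}/4$ and all the models below satisfy Assumption 3.2.

Let $G_{ij}=\int T\varphi_i\,T\varphi_j\,dQ$. Since $T$ is a contraction, $0\preceq G\preceq I$. Let $\lambda_N$ be the $\lceil J/2\rceil$-th largest eigenvalue of $G$. At least $J/2$ eigenvalues are $\ge\lambda_N$, and at least $J/2$ are $\le\lambda_N$.

Write $P_0$ for the law of an episode when $p=1$ and $\pi=\mu_0=\mu_1=1/2$. Under $P_0$, the video has law $Q$, and $A,Y$ are independent fair coins, independent of $V$.

**Proposition A.1** (The cost of a sharp camera). *For every camera and all $n,N$,*

$$R_{n,q}(K)^q\gtrsim N^{-q\alpha}\min\{\lambda_N,\ N^{2\alpha+d}/n\}.$$

*Proof.* Take $\rho=\rho_N$, $p=1$, $\pi=\mu_1=1/2$ and $\mu_0=(1+u_\theta)/2$. Then $\psi=\psi^{\rm fw}=(1+Tu_\theta)/2$. An episode has density $1+(1-A)(2Y-1)Tu_\theta(V)$ with respect to $P_0$. This density is at least $3/4$, so its Fisher information matrix is at most $\frac12\cdot\frac43\rho^2G\preceq\rho^2G$.

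Give the coordinates of $\theta$ independent priors with density $\frac{15}{16}(1-x^2)^2$, whose Fisher information is $10$. For a unit vector $z$, the van Trees inequality (Gill & Levit, 1995) bounds the Bayes squared error for $z\cdot\theta$ below by $(n\rho^2z^\top Gz+10)^{-1}$.

Given an estimator, clip $2\hat\psi-1$ to $[-N^{-\alpha}/4,N^{-\alpha}/4]$ and call the result $\hat t$. Clipping does not increase the error for $Tu_\theta$. Let $z$ range over orthonormal eigenvectors of $G$ with eigenvalues $\lambda>0$. The functions $\lambda^{-1/2}\sum_iz_iT\varphi_i$ are orthonormal in $L^2(Q)$, and the corresponding coefficients of $Tu_\theta$ are $\rho\sqrt\lambda\,z\cdot\theta$. By Bessel's inequality,

$$\mathbb E\|\hat t-Tu_\theta\|_{L^2(Q)}^2\ge\sum_\lambda\frac{\rho^2\lambda}{n\rho^2\lambda+10}\gtrsim N^{-2\alpha}\min\{\lambda_N,N^{2\alpha+d}/n\}.$$

Finally, $|\hat t-Tu_\theta|\le N^{-\alpha}$ and $q\le2$ imply $|\hat t-Tu_\theta|^q\ge N^{(2-q)\alpha}|\hat t-Tu_\theta|^2$. □

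**Proposition A.2** (The cost of a blurred camera). *If $0<\lambda\le1/2$ and $\lambda_N\le\lambda$, then*

$$R_{n,q}(K)\gtrsim\min\{N^{-2\alpha},\ N^{d/2}/(n\lambda)\}.$$

*Proof.* **The prior.** Let $H$ be spanned by the eigenvectors of $G$ with eigenvalue at most $\lambda$, so that $\dim H\ge J/2$. Let $\gamma$ be the standard Gaussian law on $H$. Let $\nu$ be $\gamma$ conditioned on $B=H\cap[-1,1]^J$.

Šidák's inequality says that a centered Gaussian vector satisfies $P(\max_i|X_i|\le1)\ge\prod_iP(|X_i|\le1)$. Each coordinate has variance at most one under $\gamma$, so $\gamma(B)\ge2^{-J}$. Markov's inequality applied to $e^{-\|\theta\|_2^2/\varepsilon}$ then gives

$$\nu(\|\theta\|_2^2\le\varepsilon J)\le(2e)^J(1+2/\varepsilon)^{-J/4}\le1/8 \tag{3}$$

for a small absolute constant $\varepsilon$.

Anderson's inequality says that translating a symmetric convex set cannot increase its centered Gaussian measure. Hence, for $t\in H$,

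$$\int e^{t\cdot\theta}d\nu(\theta)=e^{\|t\|_2^2/2}\,\frac{\gamma(B-t)}{\gamma(B)}\le e^{\|t\|_2^2/2}. \tag{4}$$

**Separation.** Write $u=u_\theta$ with $\theta\in B$. For $\psi$, take $p=1$, $\pi=1/2$ and $\mu_0=\mu_1=(1+u)/2$. By (1),

$$2\psi=1+Tu+\frac{T(u^2)-(Tu)^2}{1+Tu}.$$

The numerator is nonnegative and has integral $\rho^2\theta^\top(I-G)\theta\ge\rho^2\|\theta\|_2^2/2$. Also $\int Tu\,dQ=0$ and $1+Tu\le5/4$. Therefore

$$\int\psi\,dQ-\tfrac12\ge\rho^2\|\theta\|_2^2/5. \tag{5}$$

For $\psi^{\rm fw}$, take instead $p=1$, $\pi=(1-u)/2$, $\mu_1=1/2$ and $\mu_0=1/(2+2u)$. Then $\int\psi^{\rm fw}dQ-\frac12=\frac12\int u^2/(1+u)$, so (5) holds for this query too.

**Indistinguishability.** In both models the episode law $P_\theta$ has density $1+\sigma(A,Y)Tu(V)$ with respect to $P_0$. In the first, $\sigma=2Y-1$. In the second, $\sigma(0,1)=0$, $\sigma(0,0)=2$ and $\sigma(1,\cdot)=-1$. In each case $\mathbb E_0\sigma=0$ and $s_0:=\mathbb E_0\sigma^2\le2$.

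Choose $\rho^2=\min\{\rho_N^2,(4n\lambda\sqrt J)^{-1}\}$. For $\theta'\in B$ we have $G\theta'\in H$ and $\|G\theta'\|_2^2\le\lambda^2J$. Using $1+x\le e^x$ and (4),

$$1+\chi^2\Bigl(\int P_\theta^n\,d\nu,\ P_0^n\Bigr)=\iint(1+s_0\rho^2\theta^\top G\theta')^n\,d\nu\,d\nu\le e^{2n^2\rho^4\lambda^2J}\le e^{1/8}.$$

The total variation distance is thus at most $1/4$.

Put $\Delta=\varepsilon\rho^2J/5$, and reject $P_0$ when $\int\hat\psi\,dQ\ge(1+\Delta)/2$. The error probabilities under $P_0^n$ and the mixture sum to at least $3/4$. By (3) and (5), under $P_0$ or some $P_\theta$ we have $\|\hat\psi-\psi\|_{L^1(Q)}\ge\Delta/2$ with probability at least $1/4$. The quantity $\Delta$ has the claimed order. □

**Proof of Theorem 4.1(a).** The bound $cn^{-1/2}$ follows by testing the constant functions $\mu_0=1/2$ and $\mu_0=1/2+1/(4\sqrt n)$, with the other functions as in $P_0$. The targets differ by $1/(4\sqrt n)$, and the Kullback–Leibler divergence of the samples is at most $1/8$.

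Next let $N=\lceil n^{r/(2\alpha)}\rceil$ and $m=\lceil n^{1+r/(4\kappa)}\rceil$. By (2),

$$n\asymp N^{2\alpha+2\beta+d/2},\qquad m\asymp N^{2\alpha+2\beta+d}.$$

If $\lambda_N\le N^{-2\beta}/2$, Proposition A.2 gives $R_{n,q}\gtrsim N^{-2\alpha}\asymp n^{-r}$. Otherwise Proposition A.1 gives $R_{m,q}\gtrsim N^{-\alpha-2\beta/q}\asymp m^{-r}$. □

**Proof of the lower bound in Theorem 4.2.** Take $N=\lceil n^{1/(4\alpha+2d)}\rceil$. Apply Proposition A.2 if $\lambda_N\le N^{-2\alpha-d}/2$, and Proposition A.1 otherwise. Both give $R_{n,2}\gtrsim N^{-2\alpha-d/2}$. □

**The baseline cameras.** For $V=S$ we have $\lambda_N=1$, and Proposition A.1 applies with $N\asymp n^{1/(2\alpha+d)}$. For Gaussian noise, $T^*T$ has eigenvalues $e^{-c\|\xi\|_2^2}$, $\xi\in\mathbb Z^d$. The min–max principle gives $\lambda_N\le e^{-c'N^2}$ for large $N$, so Proposition A.2 applies with $\lambda=1/n$ and $N\asymp\sqrt{\log n}$. For finitely many videos, $T$ has finite rank, so $\lambda_N=0$ for some fixed $N$, and we take $\lambda=1/(2n)$.

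### A.2 Construction of the Estimator

Let $e_\xi$, $\xi\in\mathbb Z^d$, be the Fourier characters. Write $u_\xi$ for Fourier coefficients and $|\xi|$ for the maximum norm. From now on, $D$, $M$ and $N$ are powers of two. We may assume that $n$ is large, since the risk is at most one.

Call a camera *diagonal with spectrum $\ell$* if

$$\int Te_\xi\,\overline{Te_\omega}\,dQ=\ell(\xi)\,\mathbb I\{\xi=\omega\}.$$

For $u=p,f,g,h$, let $Z$ be $1$, $AY$, $(1-A)Y$, $1-A$, respectively. Then $\mathbb E[Zt(V)]=\int t\,Tu\,dQ$ for bounded $t$. When $\ell(\xi)>0$, let $\tilde u_\xi$ be the average of $Z\,\overline{Te_\xi(V)}/\ell(\xi)$ over a fold of size $\asymp n$. It is unbiased for $u_\xi$. Since $|Z|\le1$ and $Tp\le2$, finite sums satisfy

$$\mathbb E\Bigl|\sum_\xi c_\xi(\tilde u_\xi-u_\xi)\Bigr|^2\lesssim\sum_\xi\frac{|c_\xi|^2}{n\ell(\xi)}. \tag{6}$$

Fix a smooth even function $\eta:\mathbb R^d\to[0,1]$ equal to $1$ on $|\xi|\le1$ and to $0$ on $|\xi|\ge2$. For $x>0$, let $\Pi_x$ be the Fourier multiplier $\eta(\xi/x)$. We use the standard bounds

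$$\|\Pi_xu\|_\alpha\lesssim\|u\|_\alpha,\qquad \|u-\Pi_xu\|_\infty\lesssim x^{-\alpha}\|u\|_\alpha,\qquad \sum_{|\xi|>x}|u_\xi|^2\lesssim x^{-2\alpha}\|u\|_\alpha^2. \tag{7}$$

Hölder norms also remain bounded under products, and under reciprocals of functions bounded below.

A *product* is a function $W=w\,u_1\cdots u_k$ with $u_i\in\{p,f,g,h\}$ and $w$ known. Constants may depend on $k$ and on a bound for $\|w\|_\alpha$. Put

$$\Lambda(x)=\max_{|\xi|\le2x}\frac1{n\ell(\xi)},\qquad \tau(x)=\sum_{|\xi|\le2x}\frac1{n\ell(\xi)}.$$

**Proposition A.3** (Estimating products). *Let the camera be diagonal and let $N\ge2M$. Suppose that $\tau(N)<\infty$, $\tau(N^{1/2})\lesssim1$ and $\tau(N^{3/4})^2\lesssim\tau(N)$. Then every product has estimators $\hat W_\xi$, $|\xi|\le M$, using half of the sample, such that*

$$\sum_{|\xi|\le M}|\mathbb E\hat W_\xi-W_\xi|^2\lesssim N^{-4\alpha},$$

$$\operatorname{Var}\hat W_\xi\lesssim\Lambda(M)+\sum_{M<D\le N}D^{-2\alpha}\Lambda(D)+\Lambda(N)\tau(N).$$

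*Proof.* Split $\Pi_N$ into three bands:

$$B_0=\Pi_{N^{1/2}},\qquad B_2=\Pi_{N^{3/4}}-\Pi_{N^{1/2}},\qquad B_3=\Pi_N-\Pi_{N^{3/4}}.$$

By (7), $\|B_tu_i\|_\infty\lesssim N^{-t\alpha/4}$ and $\|B_tu_i\|_\alpha\lesssim1$. Estimate the $k$ factors on disjoint folds, and let $\hat W_\xi$ be the Fourier coefficient of

$$w\sum_{\substack{t\in\{0,2,3\}^k\\ t_1+\dots+t_k\le7}}\ \prod_{i=1}^kB_{t_i}\tilde u_i .$$

**Bias.** By independence, taking expectations replaces each $\tilde u_i$ by $u_i$. Each omitted term has $\sum t_i\ge8$, so it is uniformly $O(N^{-2\alpha})$. With $U_i=w\prod_{j\ne i}u_j$, we also have

$$W-w\prod_i\Pi_Nu_i=\sum_iU_i\,(u_i-\Pi_Nu_i)+O(N^{-2\alpha}).$$

Replacing $U_i$ by $\Pi_{N/4}U_i$ costs another uniform error $O(N^{-2\alpha})$. After this replacement, the sum has no frequency with $|\xi|\le N/2$. Bessel's inequality gives the bias bound.

**Variance.** Write $B_{t_i}\tilde u_i=B_{t_i}u_i+\zeta_i$ and expand. The centered estimator is a sum of boundedly many terms

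$$\int\bar e_\xi\,U\prod_{i\in I}\zeta_i,$$

where $I\ne\emptyset$, the function $U$ is deterministic, and $\|U\|_\alpha\lesssim1$.

If $|I|=1$, then (6) bounds the second moment by a constant times $\sum_{|\omega|\le2N}|U_{\xi-\omega}|^2/(n\ell(\omega))$. The range $|\omega|\le2M$ contributes $O(\Lambda(M))$. In the range $D<|\omega|\le2D$ with $D\ge2M$, we have $|\xi-\omega|>D/2$. By (7), this range contributes $O(D^{-2\alpha}\Lambda(D))$.

If $|I|\ge2$, choose $i\in I$ with the largest $t_i$ and condition on the other folds. By (6), Parseval's identity and independence, the second moment is at most a constant times

$$\Lambda(N)\prod_{j\in I\setminus\{i\}}\sup_s\mathbb E|\zeta_j(s)|^2 .$$

By (6), the $j$-th factor is $O(\tau(N^{1/2}))$, $O(\tau(N^{3/4}))$ or $O(\tau(N))$ when $t_j=0$, $2$ or $3$, respectively. Since $t_i$ is largest and the total is at most $7$, either at most one remaining $t_j$ is nonzero, or exactly two are nonzero and both equal $2$. In each case the hypotheses bound the product by $O(\tau(N))$. □

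**Proposition A.4** (From products to counterfactuals). *Fix $b>0$ and put $x_n=n^{1/(4(b+d+\alpha))}$. Let the camera be diagonal, with $\ell(\xi)\gtrsim(1+|\xi|)^{-b}$ for $|\xi|\le2x_n$. Suppose that every product has an estimator from half of the sample with $\mathbb E\int|T(\hat W-W)|^qdQ\lesssim\delta^q$, where $\delta\gtrsim n^{-1/2}$. Then $R_{n,q}(K)\lesssim\delta$.*

*Proof.* Compute $\Pi_{x_n}\tilde h$ on the other half. Each coefficient is an average of variables bounded by $O(x_n^b)$. By Hoeffding's inequality, a union bound and (7), with probability $1-O(1/n)$,

$$\|\Pi_{x_n}\tilde h-h\|_\infty\lesssim x_n^{b+d}n^{-1/4}+x_n^{-\alpha}\lesssim x_n^{-\alpha}.$$

The set of admissible functions $h$ is totally bounded in the supremum norm. Let $\bar h$ be the nearest point to $\Pi_{x_n}\tilde h$ in a finite $1/n$-net of that set. Always $\bar h\ge1/8$ and $\|\bar h\|_\alpha\lesssim1$. On the event above, $\|\bar h-h\|_\infty\lesssim x_n^{-\alpha}$.

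Choose a fixed integer $k$ with $x_n^{-k\alpha}\le1/n$. Then

$$F:=\frac{fg}h=\sum_{i=0}^{k-1}\frac{fg(\bar h-h)^i}{\bar h^{i+1}}+\frac{fg(\bar h-h)^k}{h\bar h^k},$$

and the last term is $O(1/n)$ on that event. Given $\bar h$, the sum is a fixed linear combination of products. Estimate each of them to obtain $\hat F$. The function $f$ is itself a product, with an estimator $\hat f$.

Take real parts, and let $\hat\psi$ be $T\hat F/\max\{T\hat f,1/32\}$ clipped to $[0,1]$. Since $Tf\ge1/32$ and $0\le\psi\le1$,

$$|\hat\psi-\psi|\le32\bigl(|T(\hat F-F)|+|T(\hat f-f)|\bigr).$$

The exceptional event adds $O(1/n)=O(\delta^q)$ to the $q$-th moment. For $\psi^{\rm fw}$, replace $f$ by $p$. □

### A.3 Attainment by a Fixed Camera

Write $\mathcal S_D=\{\xi:D/2<|\xi|\le D\}$. When estimating coefficients, we treat $\xi=0$ together with $\mathcal S_1$.

**Proof of Theorem 4.1(b).** The average of $e_\xi$ over the grid of spacing $1/(2D)$ vanishes for $0<|\xi|<2D$. Hence the probabilities defining $K^\star$ sum to one. Under $Q$, the point $X$ is uniform on the grid given $D$, and $Tu(D,x)=(\Phi_D*u)(x)$. The same grid identity shows that the camera is diagonal, with

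$$\ell(\xi)=\sum_Da_D\prod_i(1-|\xi_i|/D)_+^2\asymp(1+|\xi|)^{-2\beta}.$$

Thus $\Lambda(x)\asymp x^{2\beta}/n$ and $\tau(x)\asymp x^{2\beta+d}/n$ for $x\ge1$.

Let $M_0$ be the largest power of two with $M_0^{2\alpha+2\beta+d}\le n$. For each $M\le M_0$, let $N$ be the least power of two with

$$N\ge2\,(n^2/M^d)^{1/(4\alpha+4\beta+d)}.$$

Then $N\ge2M$ and $\tau(N^{1/2})\asymp N^{\beta+d/2}/n\lesssim1$. Also $\tau(N^{3/4})^2\asymp\tau(N^{1/2})\tau(N)$. We may therefore estimate the coefficients of a product $W$ in $\mathcal S_M$ by Proposition A.3. Set the coefficients beyond $M_0$ to zero.

Considering $\beta<\alpha$ and $\beta\ge\alpha$ separately gives

$$\sum_{M<D\le N}D^{2\beta-2\alpha}\lesssim1+N^{2\beta-2\alpha}(N/M)^{d/2}.$$

The total mean squared error on $\mathcal S_M$ is therefore at most a constant times

$$\frac{M^{2\beta+d}}n+N^{-4\alpha}+\frac{M^{d/2}N^{2\beta-2\alpha+d/2}}n+\frac{M^dN^{4\beta+d}}{n^2}.$$

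By (2), the second and fourth terms are of order $(M^d/n^2)^r$. The third is their geometric mean.

At resolution $D$, the grid average of $|T(\hat W-W)|^2$ is at most $\sum_{|\xi|<D}|\hat W_\xi-W_\xi|^2$. For $D\le M_0$, its expectation is $O\bigl(D^{2\beta+d}/n+(D^d/n^2)^r\bigr)$. For $D>M_0$, it is $O(M_0^{-2\alpha})$, by (7) and $(M_0^d/n^2)^r\asymp M_0^{-4\alpha}$.

Apply Jensen's inequality at each resolution and sum with the weights $a_D$:

$$\mathbb E\!\int|T(\hat W-W)|^qdQ\lesssim n^{-q/2}\!\sum_{D\le M_0}D^{q(\beta+d/2)-2\beta}+n^{-qr}\!\sum_{D\le M_0}D^{qdr/2-2\beta}+M_0^{-2\beta-q\alpha}.$$

The second sum is bounded, because $qdr/2-2\beta=-q\alpha$. By (2), the last term is of order $n^{-qr}$, and

$$q(\beta+d/2)-2\beta=q(2\alpha+2\beta+d)(1/2-r).$$

The first term is thus of order $n^{-qr}$, $n^{-q/2}\log n$ or $n^{-q/2}$ when $r<1/2$, $r=1/2$ or $r>1/2$, respectively. Proposition A.4 with $b=2\beta$ completes the proof. □

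### A.4 Attainment by a Tuned Camera

**Proof of the upper bound in Theorem 4.2.** Let $\alpha>d/2$. Let $M_0$ be the largest power of two with $M_0^{4\alpha+2d}\le n$, and put

$$\delta^2=M_0^{-4\alpha-d}\asymp M_0^d/n.$$

Then $\delta$ has the claimed order. Let $N$ be the least power of two that is at least $2M_0^{1+d/(4\alpha)}$, so that $N^{-4\alpha}\asymp\delta^2$. For $D\le2N$, define

$$\ell_D=\begin{cases}D^{-2\alpha-d},&D\le M_0,\\ M_0^{-2\alpha-d}(D/M_0)^{\alpha+d/2},&D>M_0,\end{cases}\qquad c_D=c_1(D^d\ell_D)^{1/2}.$$

The sequence $D^d\ell_D$ decreases geometrically up to $M_0$ and then increases geometrically. Its last value is of order $M_0^{-2\alpha+d(\alpha+3d/2)/(4\alpha)}\le1$, because $d<2\alpha$. A small constant $c_1$ therefore ensures $\sum_Dc_D\le1/2$.

**The camera.** A video is a list $v=(\xi_D,z_D)_{D\le2N}$ with $\xi_D\in\mathcal S_D$ and $z_D\in\{\pm1,\pm\mathrm i\}$. Let $Q$ be uniform on these lists, and set

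$$K(v\mid s)=Q(v)\Bigl(1+\sum_Dc_D\operatorname{Re}\bigl(z_De_{\xi_D}(s)\bigr)\Bigr).$$

This is positive, sums to one over $v$, and integrates to $Q(v)$ over $s$. We have $Te_0=1$ and $Te_\omega=0$ for $|\omega|>2N$. For $\omega\in\mathcal S_D$ with $D\le 2N$,

$$Te_\omega(v)=\tfrac12c_D\bigl(z_D\,\mathbb I\{\xi_D=-\omega\}+\bar z_D\,\mathbb I\{\xi_D=\omega\}\bigr).$$

Under $Q$, the phases are independent and $\mathbb Ez_D=\mathbb Ez_D^2=0$. Hence the camera is diagonal, with $\ell(\omega)=c_D^2/(2|\mathcal S_D|)\asymp\ell_D$ on $\mathcal S_D$.

**The risk.** For $D\le N$ we have $\Lambda(D)\asymp\min\{D,M_0\}^{2\alpha+d}/n$. Since $\alpha>d/2$,

$$\tau(N)\asymp n^{-1}\sum_{D\le2N}D^d/\ell_D\asymp M_0^{2\alpha+2d}/n\asymp M_0^{-2\alpha}.$$

Proposition A.3 therefore applies with this $N$ for each $M\le M_0$. It gives $\operatorname{Var}\hat W_\xi\lesssim M^{2\alpha+d}/n+\delta^2$ on $\mathcal S_M$, with total squared bias $O(\delta^2)$ there. Set the coefficients beyond $M_0$ to zero. Diagonality and (7) yield

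$$\begin{aligned}\mathbb E\|T(\hat W-W)\|_{L^2(Q)}^2&=\sum_\xi\ell(\xi)\,\mathbb E|\hat W_\xi-W_\xi|^2\\&\lesssim\sum_{M\le M_0}\Bigl(\frac{M^d}n+M^{-2\alpha}\delta^2\Bigr)+\delta^2\sum_{D>M_0}(D/M_0)^{d/2-\alpha}\lesssim\delta^2.\end{aligned}$$

Finally, $\ell(\xi)\gtrsim(1+|\xi|)^{-2\alpha-d}$ for $|\xi|\le2N$. With $b=2\alpha+d$ we have $x_n\le N$, so Proposition A.4 gives $R_{n,2}(K)\lesssim\delta$. □
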